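# Long-time validity and error estimates for the level set approximation of an optimal design problem governed by the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the level set approximation, introduced by Matsushima and Oka, of a two-material design problem for the heat equation in dimension $N$. For the linear material law, the limit as the perturbation parameter $\varepsilon$ tends to zero is identified for arbitrary data, without any regularity of an optimal density. The long-time limit is then obtained, along subsequences and uniformly in $\varepsilon$, for sources that need not stabilize but are bounded and tight in mean square. For the linear law, $N\ge2$ and time-independent sources, the limiting value differs from the two-material infimum by an amount exponentially small in the time horizon $T$. A planar example shows that this amount can be positive and that it need not decay faster than exponentially. For oscillating sources with at most $N-1$ modes the difference is $O(T^{-2})$, whereas with $N$ modes it need not tend to zero. Finally, for time-independent $L^2$ sources on convex domains with $N\ge2$, the total error is $O(\sqrt\varepsilon+T^{-2})$, and the exponent of $\varepsilon$ cannot be raised in general.

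## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded Lipschitz domain. Fix $0<\alpha<\beta$ and $\gamma\in(0,1)$, and put
$$\kappa[s]=\alpha+(\beta-\alpha)s,\qquad \Theta=\Big\{\theta\in L^\infty(\Omega;[0,1]):\int_\Omega\theta=\gamma|\Omega|\Big\}.$$
Scalars are identified with multiples of the identity matrix. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and we norm $H^1_0(\Omega)$ by $\|\nabla\cdot\|$. The first Dirichlet eigenvalue of $-\Delta$ is denoted by $\Lambda$.

Let $\mathcal M$ be the set of measurable symmetric matrix fields with $\alpha\le A\le\beta$, and let $L_A=-\operatorname{div}(A\nabla\cdot):H^1_0(\Omega)\to H^{-1}(\Omega)$. Given $f\in L^2(0,T;H^{-1}(\Omega))$ and $u_0\in L^2(\Omega)$, define the weak solution $u_A$ and its energy by
$$\partial_tu_A+L_Au_A=f,\quad u_A(0)=u_0,\qquad \mathcal E_T(A)=\frac1T\int_0^T\langle f(t),u_A(t)\rangle\,dt .$$
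With $\mathcal{CD}$ the set of characteristic functions in $\Theta$, the classical design problem is
$$c_T=\inf_{\chi\in\mathcal{CD}}\mathcal E_T(\kappa[\chi]).\tag{CDP}$$
Its level set approximation, with exponent $m\ge1$ and parameter $\varepsilon>0$, is
$$j_{\varepsilon,T}=\min_{\phi\in U_{\rm ad}}\Big\{\mathcal E_T(\kappa[\phi_+^m])+\frac\varepsilon2\|\nabla\phi\|^2\Big\},\tag{P}$$
where $U_{\rm ad}=\{\phi\in H^1(\Omega):|\phi|\le1,\ \phi_+\in\Theta\}$. We ask how well (P) approximates (CDP), and how both behave for large $T$.

### 1.1. Known results

Problem (CDP) is relaxed by means of *$H$-convergence* [MT85, A02]. For the heat equation with the dissipated energy as cost, the relaxation was carried out in [MPP08]. Allaire, Münch and Periago [AMP10] proved that, for a time-independent source, the relaxed optimal designs converge to stationary ones as $T\to\infty$. In a related problem where the domain itself is optimized, [TZZ18] gives the rate $T^{-1/2}$ for the optimal values.

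In the stationary problem with one source, *simple laminates* are optimal for $N\ge2$, so the conductivity may be replaced by the arithmetic mean $\kappa[\theta]$ [MT85]. Regularity for the resulting convex problem is studied in [C15]. Problems with fewer than $N$ stationary states are also known to simplify [T95], but such reductions fail for general multiple-state problems (see the discussion in [GIV26]). A parabolic problem has, in effect, infinitely many states.

The closest work is that of Matsushima and Oka [MO25]. Write
$$[f]_T^2=\frac1T\int_0^T\|f(t)\|_{H^{-1}}^2\,dt .$$
Part (i) of their Theorem 1.1 shows that (P) has a solution. Part (ii) shows, for fixed $\varepsilon$, weak subsequential convergence to a stationary optimum when $[f-f_\infty]_T\to0$ for some $f_\infty\in L^2(\Omega)$. It also gives monotonicity in $T$ for certain constant data, which we do not revisit. Part (iii), for $m=1$, asserts that the solutions have a weak $H^1$ limit point as $\varepsilon\to0$. It further asserts that this limit has energy $c_T$, provided that $f,u_0$ are constants with $fu_0\ge0$ and an optimal density belongs to $H^1(\Omega)$.

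We extend (ii) to sources with no stationary limit, and we treat the limit in (iii) without its hypotheses. It turns out that (iii) needs a correction; see Remark 1.3.

### 1.2. Main results

Let $\underline\kappa[s]=(s/\beta+(1-s)/\alpha)^{-1}$. For $0<s<1$, let $K_s$ be the set of symmetric matrices with $\alpha<A\le\kappa[s]$ and
$$\operatorname{tr}(A-\alpha)^{-1}\le\frac1{\underline\kappa[s]-\alpha}+\frac{N-1}{\kappa[s]-\alpha}=\frac N{\kappa[s]-\alpha}+\frac{1-s}{s\alpha}.\tag{1.1}$$
These conditions imply $A\ge\underline\kappa[s]$. The set $G_s$ of two-material composites consists of those $A\in K_s$ that also satisfy
$$\operatorname{tr}(\beta-A)^{-1}\le\frac1{\beta-\underline\kappa[s]}+\frac{N-1}{\beta-\kappa[s]}.\tag{1.2}$$
For $s\in\{0,1\}$ put $K_s=G_s=\{\kappa[s]\}$. Define
$$\mathcal K=\{(\theta,A)\in\Theta\times\mathcal M:A\in K_\theta\text{ a.e.}\},\qquad \mathcal{RD}=\{(\theta,A)\in\Theta\times\mathcal M:A\in G_\theta\text{ a.e.}\}.$$
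Convergence of pairs means weak-$*$ convergence of $\theta$ and $H$-convergence of $A$.

The mean energy of a standing wave with frequency $\omega$ and real profile $g\in H^{-1}(\Omega)$ is
$$q_A(\omega,g)=\operatorname{Re}\langle g,(i\omega+L_A)^{-1}g\rangle .$$
Here and below the pairing is extended *bilinearly* to complex functions. We say that $f$ *has $k$ modes* if
$$f(t)=\sum_{j=1}^k\zeta_j(t)g_j,\qquad \zeta_j(t)=\operatorname{Re}(z_je^{i\omega_jt}),\qquad g_j\in H^{-1}(\Omega),\tag{1.3}$$
where either $\omega_j=0$ and $z_j=1$, or $\omega_j>0$ and $|z_j|=\sqrt2$, and the long-time mean of $\zeta_i\zeta_j$ is $\delta_{ij}$. Every trigonometric polynomial has this form, and a time-independent source has one mode.

Let $P_n$ be the orthogonal projection of $H^{-1}(\Omega)$ onto the span of the first $n$ Dirichlet eigenfunctions of $-\Delta$. Our general assumption on $f\in L^2_{\rm loc}([0,\infty);H^{-1}(\Omega))$ is
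$$\limsup_{T\to\infty}[f]_T<\infty,\qquad \lim_{n\to\infty}\limsup_{T\to\infty}[f-P_nf]_T=0.\tag{1.4}$$
It holds whenever $T^{-1}\int_0^T\|f\|^2dt$ stays bounded. It also holds whenever $[f-f^\sharp]_T\to0$ for some $f^\sharp$ of the form (1.3), and hence under the hypothesis of [MO25].

Constants $c,C>0$ may depend on the data, but never on $T$, $\varepsilon$ or the design.

**Theorem 1.1.** *Let $u_0\in L^2(\Omega)$, and let $\phi_{\varepsilon,T}$ be any solution of* (P).

**(i)** (Limit problem). *Let $m=1$, and let $T>0$ and $f\in L^2(0,T;H^{-1}(\Omega))$ be arbitrary. Then*
$$j_{0,T}:=\lim_{\varepsilon\to0}j_{\varepsilon,T}=\inf_{\theta\in\Theta}\mathcal E_T(\kappa[\theta])=\min_{(\theta,A)\in\mathcal K}\mathcal E_T(A),\qquad D_T:=c_T-j_{0,T}\ge0 .$$
*Moreover $\varepsilon\|\nabla\phi_{\varepsilon,T}\|^2\to0$, and up to a subsequence $((\phi_{\varepsilon,T})_+,\kappa[(\phi_{\varepsilon,T})_+])$ converges to a minimizer in $\mathcal K$.*

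**(ii)** (Long-time behavior). *Let $m\ge1$ and assume (1.4). Every sequence $T\to\infty$ has a subsequence along which*
$$\mathcal E_T(A)\to\mathcal E_\infty(A):=\int q_A(\omega,g)\,d\nu(\omega,g)\quad\text{uniformly in }A\in\mathcal M,$$
*where $\nu$ is a finite measure on $[0,\infty)\times\{\|g\|_{H^{-1}}=1\}$. Define $c_\infty$, $j_{\varepsilon,\infty}$ and $(\mathrm P_\infty)$ with $\mathcal E_\infty$ in place of $\mathcal E_T$. Along this subsequence, $c_T\to c_\infty$ and $j_{\varepsilon,T}\to j_{\varepsilon,\infty}$ uniformly in $\varepsilon>0$. For fixed $\varepsilon$, the sequence $(\phi_{\varepsilon,T})$ is strongly relatively compact in $H^1(\Omega)$, and its limit points solve $(\mathrm P_\infty)$.*

*If $[f-f^\sharp]_T\to0$ with $f^\sharp$ of the form (1.3), then $\mathcal E_\infty(A)=\sum_jq_A(\omega_j,g_j)$ and*
$$\sup_{\mathcal M}|\mathcal E_T-\mathcal E_\infty|\le C\big(T^{-1}+[f-f^\sharp]_T\big)\quad\text{for all }T\ge1.\tag{1.5}$$

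**(iii)** (Validity of the approximation). *Let $m=1$, and let $f$ have $k$ modes, of which $k'$ have nonzero frequency. For $T\ge1$,*
$$D_T\le CT^{-2}\quad\text{if }k\le N-1,\qquad\quad D_T\le Ce^{-\alpha\Lambda T}\quad\text{if }k+k'\le N-1 .$$
*In particular, the exponential bound holds for every time-independent $f\in H^{-1}(\Omega)$ when $N\ge2$. If only $[f-f^\sharp]_T\to0$, where $f^\sharp$ satisfies these conditions, the bounds hold with $C[f-f^\sharp]_T$ added.*

**(iv)** (Error estimates). *Let $m=1$, and let $f\in H^{-1}(\Omega)$ be time-independent. All minimizers of $e_0=\min_{\theta\in\Theta}\langle f,L_{\kappa[\theta]}^{-1}f\rangle$ have the same state $\bar u^*$. Put $e_1=(\bar u^*,u_0-\bar u^*)$ and $\eta(\varepsilon)=j_{\varepsilon,\infty}-e_0$. Then $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. For $T\ge1$ and $\varepsilon>0$,*
$$\tfrac12\eta(\varepsilon)-CT^{-2}\le j_{\varepsilon,T}-e_0-\frac{e_1}T\le2\eta(\varepsilon)+CT^{-2},\tag{1.6}$$
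*and the state $u$ associated with $\phi_{\varepsilon,T}$ satisfies*
$$\|u(t)-\bar u^*\|\le C\big(e^{-\alpha\Lambda t}+\eta(\varepsilon)^{1/2}+T^{-1}\big),\qquad0\le t\le T.\tag{1.7}$$
*If $N\ge2$, then $c_T=e_0+e_1/T+O(T^{-2})$. If $\Omega$ is convex and $f\in L^2(\Omega)$, then*
$$\eta(\varepsilon)\le\tfrac12\|f\|\sqrt{\gamma|\Omega|\varepsilon/\alpha}.\tag{1.8}$$

In particular, for $m=1$, $N\ge2$, convex $\Omega$, time-independent $f\in L^2(\Omega)$ and $T\ge1$,
$$-Ce^{-\alpha\Lambda T}\le j_{\varepsilon,T}-c_T\le C(\sqrt\varepsilon+T^{-2}).$$
The next theorem shows that the bound $N-1$ on the number of modes, the exponential order and the exponent $1/2$ cannot be improved in general.

**Theorem 1.2** (Sharpness). *Let $m=1$, and let $0<\alpha<\beta$ be arbitrary.*

**(a)** *If $N=1$, $f\equiv1$ and $u_0\equiv0$, then $\lim_{T\to\infty}D_T>0$.*

**(b)** *If $N\ge2$, $\Omega$ is the unit ball and $\gamma=2^{-N-1}$, there is a source with $N$ modes such that $\lim_{T\to\infty}D_T>0$ for every $u_0$.*

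**(c)** *If $\Omega$ is the unit disc and $\gamma=5/24$, there are a time-independent $f\in L^\infty(\Omega)$ and $u_0\in L^\infty(\Omega)$ such that*
$$D_T\ge e^{-\beta\Lambda T}\ \text{ for all large }T,\qquad \eta(\varepsilon)\ge c\sqrt\varepsilon\,|\log\varepsilon|^{-4}\ \text{ for all small }\varepsilon .$$

**Remark 1.3** (Interpretation).

1. *Relation to [MO25, Theorem 1.1(iii)].* That assertion implies $D_T=0$ for constant data with $fu_0\ge0$. Indeed, by (i), the positive part of a weak $H^1$ limit of solutions is itself an optimal density in $H^1(\Omega)$. By Theorem 1.2(a), the assertion therefore fails for $N=1$. Its proof uses $(\theta,\kappa[\theta])\in\mathcal{RD}$, but $\kappa[s]$ violates (1.2) for $0<s<1$. For $N\ge2$, part (iii) above recovers the equality of the optimal values up to an exponentially small error, for all time-independent sources and all initial data. We do not know whether this error vanishes for constant data.

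2. *Two-material designs.* The proof of (iii) converts any $\phi\in U_{\rm ad}$ into an explicit simple laminate with density $\phi_+$. The energy increases by at most the error stated in (iii).

3. *An exact material law.* Replace $\kappa[\phi_+]$ in (P) by $\hat\kappa[\phi_+]$, where the scalar $\hat\kappa[s]$ gives equality in (1.1). Then the minima tend to $c_T$ for all data. Indeed, $\hat\kappa[s]\in G_s$ by Lemma 2.1, $\hat\kappa$ extends continuously with endpoint values $\alpha,\beta$, and every $\chi\in\mathcal{CD}$ is an a.e. limit of elements of $\Theta\cap H^1(\Omega)$. The use of such realizable laws goes back to [BS99].

### 1.3. Structure of the paper

Sections 2–5 prove (i)–(iv) of Theorem 1.1 in turn. The main device is a rank-one reduction of the conductivity, which produces a two-material composite while preserving its action on $N-1$ prescribed vectors. Section 6 proves Theorem 1.2. The appendix contains the gradient estimate used for (1.8).

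## 2. Proof of (i) in Theorem 1.1

Recall that $A_n\in\mathcal M$ $H$-converges to $A$ if $L_{A_n}^{-1}g\rightharpoonup L_A^{-1}g$ in $H^1_0(\Omega)$ for every $g\in H^{-1}(\Omega)$. By Rellich's theorem, $L_{A_n}^{-1}\to L_A^{-1}$ then holds in the operator norm of $L^2(\Omega)$. We use the following classical facts.

**(H1)** [A02, §§1.2–1.3] The set $\mathcal M$ is compact and metrizable for $H$-convergence. This convergence is local, preserves inequalities between matrices, follows from a.e. convergence, and is unaffected by perturbations tending uniformly to zero. An $H$-limit is bounded above by the weak-$*$ limit.

**(H2)** [BFM92] If $A_n$ $H$-converges to $A$, then $u_{A_n}\rightharpoonup u_A$ in $L^2(0,T;H^1_0(\Omega))$. Hence $\mathcal E_T$ is continuous on $\mathcal M$.

**(H3)** (Murat–Tartar, Lurie–Cherkaev; see [A02, Theorems 2.1.2, 2.2.13 and 3.2.1].) The closure of the pairs $(\chi,\kappa[\chi])$, with $\chi$ a characteristic function, is the set of pairs with $A\in G_\theta$ a.e. The closure of those with $\chi\in\mathcal{CD}$ is $\mathcal{RD}$.

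In particular, $c_T=\min_{\mathcal{RD}}\mathcal E_T$.

**Lemma 2.1.** *If $A\in K_s$ gives equality in (1.1), then $A\in G_s$. For every $A\in K_s$ and every unit vector $\xi$, there is $\mu\ge0$, a Borel function of $(s,A,\xi)$, such that $A-\mu\,\xi\otimes\xi\in G_s$.*

*Proof.* For $s\in\{0,1\}$ take $\mu=0$. Let $0<s<1$, let $a_i$ be the eigenvalues of $A$, and put
$$x_i=(a_i-\alpha)^{-1},\qquad x^+=(\kappa[s]-\alpha)^{-1},\qquad x^-=(\underline\kappa[s]-\alpha)^{-1}.$$
Equality in (1.1) means that $x_i=(1-m_i)x^++m_ix^-$ with $m_i\ge0$ and $\sum m_i=1$. We have $(\beta-a_i)^{-1}=Y(x_i)$, where $Y(x)=x/((\beta-\alpha)x-1)$ is convex for $x>(\beta-\alpha)^{-1}$. Hence $\sum Y(x_i)\le(N-1)Y(x^+)+Y(x^-)$, which is (1.2).

For the second claim, let $B=(A-\alpha)^{-1}$. For $0\le\mu<(B\xi\cdot\xi)^{-1}$, the matrix $A-\alpha-\mu\,\xi\otimes\xi$ is positive definite, and
$$\operatorname{tr}(A-\alpha-\mu\,\xi\otimes\xi)^{-1}=\operatorname{tr}B+\frac{\mu|B\xi|^2}{1-\mu B\xi\cdot\xi}.$$
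This increases from $\operatorname{tr}B$ to $+\infty$. Thus exactly one $\mu$ gives equality in (1.1), and it is a rational function of $(s,A,\xi)$. ∎

Closures of scalar conductivities under an integral constraint were considered in [CD88]. The description we need follows from (H3).

**Lemma 2.2.** *The closure of $\{(\theta,\kappa[\theta]):\theta\in\Theta\cap H^1(\Omega)\}$ is $\mathcal K$.*

*Proof.* Suppose that $(\theta_n,\kappa[\theta_n])\to(\theta,A)$. Lemma 2.1 gives $B_n\le\kappa[\theta_n]$ with $(\theta_n,B_n)\in\mathcal{RD}$. A subsequence of $(B_n)$ has an $H$-limit $B$. By (H1) and (H3), $B\in G_\theta$ and $B\le A\le\kappa[\theta]$ a.e. The left side of (1.1) decreases as $A$ increases, so $A\in K_\theta$ a.e.

For the converse, we first ignore the volume constraint and the regularity of the densities. Consider a constant pair $(s,A)$ with $A\in K_s$. We may assume $A\ne\kappa[s]$, so that its smallest eigenvalue satisfies $a_1<\kappa[s]$. For $a\in[\alpha,a_1)$, the function
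$$a\mapsto\operatorname{tr}(A-a)^{-1}-\frac N{\kappa[s]-a}-\frac{1-s}{sa}$$
is continuous, is nonpositive at $\alpha$, and tends to $+\infty$ as $a\uparrow a_1$. Let $\alpha'$ be a zero, and define $\beta'\in(\kappa[s],\beta]$ by $(1-s)\alpha'+s\beta'=\kappa[s]$.

Apply Lemma 2.1 and (H3) to the two materials $\alpha',\beta'$. They show that $A$ is the $H$-limit of $\alpha'+(\beta'-\alpha')\chi_n$ for some $\chi_n\overset*\rightharpoonup s$. These coefficients equal $\kappa[\rho_n]$ with $0\le\rho_n\le1$ and $\rho_n\overset*\rightharpoonup s$.

By locality, the same holds for pairs that are constant on the cells of a cubic grid. Any $(\theta,A)\in\mathcal K$ is an a.e. limit of such pairs: take cell averages and project them onto the compact set $\{(s,B):B\in K_s\}$. A diagonal argument and mollification now give Lipschitz functions $0\le\rho_n\le1$ with $(\rho_n,\kappa[\rho_n])\to(\theta,A)$.

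The means $\gamma_n$ of $\rho_n$ tend to $\gamma$. Replace $\rho_n$ by $\gamma\rho_n/\gamma_n$ if $\gamma_n\ge\gamma$, and by $1-(1-\gamma)(1-\rho_n)/(1-\gamma_n)$ otherwise. The new functions lie in $\Theta\cap H^1(\Omega)$, and the change tends uniformly to zero. ∎

We now prove (i). The set $\mathcal K$ is compact. It contains $\mathcal{RD}$ and every pair $(\theta,\kappa[\theta])$ with $\theta\in\Theta$. For each $\theta\in\Theta\cap H^1(\Omega)\subset U_{\rm ad}$,
$$\min_{\mathcal K}\mathcal E_T+\frac\varepsilon2\|\nabla\phi_{\varepsilon,T}\|^2\le j_{\varepsilon,T}\le\mathcal E_T(\kappa[\theta])+\frac\varepsilon2\|\nabla\theta\|^2 .$$
Let $\varepsilon\to0$, and then take the infimum over $\theta$, using Lemma 2.2 and (H2). This gives the formula for $j_{0,T}$, the inequality $D_T\ge0$ and the convergence $\varepsilon\|\nabla\phi_{\varepsilon,T}\|^2\to0$. The last assertion follows from compactness and continuity. ∎

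Only the continuity of $\mathcal E_T$ was used, so (i) holds for every continuous functional on $\mathcal M$.

## 3. Proof of (ii) in Theorem 1.1

**Step 1: continuity of $q$.** If $(\lambda_l,w_l)$ are the $L^2$-normalized eigenpairs of $L_A$, then
$$q_A(\omega,g)=\sum_l\frac{\lambda_l}{\lambda_l^2+\omega^2}\langle g,w_l\rangle^2.\tag{3.1}$$
Thus $q_A(\omega,\cdot)^{1/2}$ is a seminorm bounded by $\alpha^{-1/2}\|\cdot\|_{H^{-1}}$. Set $q_A(\infty,g)=0$. We claim that $q$ is jointly continuous on $\mathcal M\times[0,\infty]\times H^{-1}(\Omega)$.

By the seminorm bound, it suffices to consider a fixed $g\in L^2(\Omega)$. Continuity at $\omega=\infty$ follows from $q_A(\omega,g)\le\|g\|^2/(2\omega)$. Now let $A_n\to A$ and $\omega_n\to\omega<\infty$. The functions $U_n=(i\omega_n+L_{A_n})^{-1}g$ are bounded in $H^1_0(\Omega)$. If $U$ is a weak limit point, then along the corresponding subsequence
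$$L_{A_n}U_n=g-i\omega_nU_n\to g-i\omega U\quad\text{strongly in }H^{-1}(\Omega).$$
Hence $L_AU=g-i\omega U$, and the claim follows.

**Step 2: a spectral formula.** Write $u_A=v+e^{-tL_A}u_0$. Since $\int_0^\infty\|\nabla e^{-tL_A}u_0\|^2dt\le\|u_0\|^2/(2\alpha)$, the second term contributes at most $[f]_T\|u_0\|/\sqrt{2\alpha T}$ in absolute value to $\mathcal E_T(A)$.

Let $F$ be the unitary Fourier transform in time of $f\mathbf 1_{(0,T)}$, and write $F=F_1+iF_2$ with $F_1,F_2$ real. Extend $v$ by zero for $t<0$ and by the homogeneous equation for $t>T$. Then $\hat v=(i\omega+L_A)^{-1}F$. Plancherel's theorem and the symmetry of the resolvent give
$$\int_0^T\langle f,v\rangle\,dt=\operatorname{Re}\int_{\mathbb R}\langle\overline F,(i\omega+L_A)^{-1}F\rangle\,d\omega=\sum_{l=1}^2\int_{\mathbb R}q_A(|\omega|,F_l(\omega))\,d\omega .$$
Let $S$ be the unit sphere of $H^{-1}(\Omega)$. Define a measure $\nu_T$ on $[0,\infty]\times S$, independent of $A$, by
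$$\int\Phi\,d\nu_T=\frac1T\sum_{l=1}^2\int_{\{F_l\ne0\}}\Phi\Big(|\omega|,\frac{F_l}{\|F_l\|_{H^{-1}}}\Big)\|F_l\|_{H^{-1}}^2\,d\omega .$$
Its mass is $[f]_T^2$, and uniformly in $A$,
$$\mathcal E_T(A)=\int q_A\,d\nu_T+O(T^{-1/2}),\qquad\int\|g-P_ng\|_{H^{-1}}^2\,d\nu_T=[f-P_nf]_T^2.\tag{3.2}$$

**Step 3: compactness.** Let $T_l\to\infty$. For each $l$, the quantity $[f-P_nf]_{T_l}$ decreases to zero as $n\to\infty$. By (1.4), this convergence is uniform in $l$. Given $\delta>0$, choose $n_i$ with $\sup_l[f-P_{n_i}f]_{T_l}^2\le\delta2^{-i}i^{-2}$. The set
$$S_\delta=\{g\in S:\|g-P_{n_i}g\|_{H^{-1}}\le1/i\text{ for all }i\ge1\}$$
is compact. By Chebyshev's inequality, each $\nu_{T_l}$ has mass at most $\delta$ outside $[0,\infty]\times S_\delta$. Prokhorov's theorem gives a subsequence converging weakly to a finite measure $\nu$.

The functional $\mathcal E_\infty(A)=\int q_A\,d\nu$ is continuous on $\mathcal M$ by dominated convergence. The part of $\nu$ at $\omega=\infty$ does not contribute to it and can be discarded in the statement. If $A_l\to A$, then $q_{A_l}\to q_A$ uniformly on each $[0,\infty]\times S_\delta$, by Step 1. Hence (3.2) gives $\mathcal E_{T_l}(A_l)\to\mathcal E_\infty(A)$. Since $\mathcal M$ is compact, $\mathcal E_{T_l}\to\mathcal E_\infty$ uniformly.

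**Step 4: optimal designs.** Problem $(\mathrm P_\infty)$ has a solution by the direct method and (H1). Both $|j_{\varepsilon,T}-j_{\varepsilon,\infty}|$ and $|c_T-c_\infty|$ are at most $\sup_{\mathcal M}|\mathcal E_T-\mathcal E_\infty|$.

Fix $\varepsilon$. Comparison with $\phi\equiv\gamma$ bounds $(\phi_{\varepsilon,T_l})$ in $H^1(\Omega)$. Every subsequence therefore has a further subsequence converging weakly and a.e. to some $\phi\in U_{\rm ad}$. Along it, the energy terms converge to $\mathcal E_\infty(\kappa[\phi_+^m])$. Since $j_{\varepsilon,T_l}\to j_{\varepsilon,\infty}$, lower semicontinuity shows that $\phi$ solves $(\mathrm P_\infty)$. It follows that $\|\nabla\phi_{\varepsilon,T_l}\|\to\|\nabla\phi\|$, so the convergence is strong.

**Step 5: sources with finitely many modes.** Let $f$ be given by (1.3). Put $U_j=(i\omega_j+L_A)^{-1}g_j$ and
$$w(t)=\sum_j\operatorname{Re}(z_je^{i\omega_jt}U_j),\qquad p(t)=\sum_j\operatorname{Re}(z_je^{i\omega_jt}\overline{U_j}).$$
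Then $\partial_tw+L_Aw=f=-\partial_tp+L_Ap$. Thus $u_A=w+y$ with $y(t)=e^{-tL_A}(u_0-w(0))$, and $\frac d{dt}(p,y)=-\langle f,y\rangle$.

Next, $\langle f,w\rangle$ is a trigonometric polynomial whose coefficients are real-linear in $U=(U_j)_j$. If $\omega_i=\omega_j>0$, the pair $(i,j)$ contributes $\frac12\operatorname{Re}(\bar z_iz_j\langle g_i,U_j\rangle)$ to its mean. In this case $\langle g_i,U_j\rangle=\langle g_j,U_i\rangle$ and $\frac12\operatorname{Re}(\bar z_iz_j)=\delta_{ij}$. A mode with $\omega_j=0$ contributes $\langle g_j,U_j\rangle$. The mean is therefore $\mathcal E_\infty(A):=\sum_jq_A(\omega_j,g_j)$.

The remaining terms have bounded primitives. Their integral over $(0,T)$ is thus a real-linear functional $\ell_T(U)$, bounded uniformly in $T$. We obtain
$$T\mathcal E_T(A)=T\mathcal E_\infty(A)+Q_T(U)-(p(T),y(T)),\qquad Q_T(U)=\ell_T(U)+(p(0),u_0-w(0)).\tag{3.3}$$
The function $Q_T$ depends on $A$ only through $U$. It is bounded and Lipschitz on bounded subsets of $H^1_0(\Omega;\mathbb C)^k$, uniformly in $T$. Moreover,
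$$\alpha\|\nabla U_j\|\le\|g_j\|_{H^{-1}},\qquad |(p(T),y(T))|\le Ce^{-\alpha\Lambda T}.$$
This proves (1.5) when $f=f^\sharp$.

Finally, the energy estimate $\alpha\int_0^T\|\nabla u_A\|^2dt\le\|u_0\|^2+\alpha^{-1}T[f]_T^2$ gives, for $T\ge1$,
$$|\mathcal E_T(A;f)-\mathcal E_T(A;f^\sharp)|\le C\big(\|u_0\|+[f]_T+[f^\sharp]_T\big)[f-f^\sharp]_T,\tag{3.4}$$
where the source is displayed as a second argument. This yields (1.5) in general. ∎

## 4. Proof of (iii) in Theorem 1.1

The real and imaginary parts of $U_j$ enter the variation of the energy with opposite signs. This is the saddle structure familiar from the variational principles of Cherkaev and Gibiansky [CG94]. Because of it, only the action of $A$ on the gradients of the real parts has to be preserved.

Let $k\le N-1$ and $(\theta,A)\in\mathcal K$, and write $U_j=a_j+ib_j$. By the Gram–Schmidt procedure, choose a measurable unit vector field $\xi$ orthogonal a.e. to $\nabla a_1,\dots,\nabla a_k$. Lemma 2.1 gives
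$$A'=A-\mu\,\xi\otimes\xi,\qquad0\le\mu\le\beta,\qquad(\theta,A')\in\mathcal{RD}.$$
Put
$$r_j=(L_A-L_{A'})b_j,\qquad d_j=\int_\Omega\mu\,(\xi\cdot\nabla b_j)^2,\qquad d=\sum_jd_j .$$
Then
$$(L_A-L_{A'})U_j=ir_j,\qquad\langle r_j,U_j\rangle=id_j,\qquad\|r_j\|_{H^{-1}}^2\le\beta d_j .$$
The new amplitudes $U_j'=(i\omega_j+L_{A'})^{-1}g_j$ therefore satisfy
$$U_j'-U_j=i(i\omega_j+L_{A'})^{-1}r_j,\qquad\|\nabla(U'_j-U_j)\|\le C\sqrt{d_j}.\tag{4.1}$$
By the symmetry of both operators,
$$\langle g_j,U_j'\rangle-\langle g_j,U_j\rangle=\langle(L_A-L_{A'})U_j,U_j'\rangle=-d_j-\langle r_j,(i\omega_j+L_{A'})^{-1}r_j\rangle .$$
The last pairing has real part $q_{A'}(\omega_j,r_j)\ge0$. Taking real parts and summing, we get $\mathcal E_\infty(A')\le\mathcal E_\infty(A)-d$. Together with (3.3) and (4.1), this yields
$$\mathcal E_T(A')-\mathcal E_T(A)\le-d+\frac{C\sqrt d}T+Ce^{-\alpha\Lambda T}\le\frac C{T^2}.\tag{4.2}$$

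If $k+k'\le N-1$, we can choose $\xi$ orthogonal to all the $\nabla b_j$ as well, because $b_j=0$ when $\omega_j=0$. Then $d=0$, and only the exponential term remains in (4.2).

Now take for $(\theta,A)$ a minimizer of $\mathcal E_T$ on $\mathcal K$. Since $c_T\le\mathcal E_T(A')$, both bounds on $D_T$ follow. The last assertion of (iii) follows from (3.4). ∎

When $A=\kappa[\theta]$, the matrix $A'$ has the eigenvalue $\underline\kappa[\theta]$ along $\xi$ and $\kappa[\theta]$ on $\xi^\perp$. This is the simple laminate of Remark 1.3.

## 5. Proof of (iv) in Theorem 1.1

We start from an identity that is also used in Section 6. Let $\theta^*\in\Theta$, $u\in H^1_0(\Omega)$ and $g=L_{\kappa[\theta^*]}u$. For $(\theta,A)\in\mathcal K$, put $v=L_A^{-1}g-u$. Expanding $\int_\Omega A\nabla v\cdot\nabla v$ gives
$$\langle g,L_A^{-1}g\rangle-\langle g,u\rangle=(\beta-\alpha)\int_\Omega(\theta^*-\theta)|\nabla u|^2+\int_\Omega(\kappa[\theta]-A)\nabla u\cdot\nabla u+\int_\Omega A\nabla v\cdot\nabla v.\tag{5.1}$$
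The last two terms are nonnegative.

**Step 1: quadratic growth.** Write $\bar u_A=L_A^{-1}f$, so that
$$\mathcal E_\infty(A)=\langle f,\bar u_A\rangle=\max_{v\in H^1_0(\Omega)}\Big\{2\langle f,v\rangle-\int_\Omega A\nabla v\cdot\nabla v\Big\}.$$
Thus $\theta\mapsto\mathcal E_\infty(\kappa[\theta])$ is weakly-$*$ lower semicontinuous. It has a minimizer $\theta^*\in\Theta$, whose state we call $\bar u^*$.

Apply (5.1) with $u=\bar u^*$ to the pair $(\theta_s,\kappa[\theta_s])$, where $\theta_s=\theta^*+s(\theta-\theta^*)$ and $\theta\in\Theta$. The second term vanishes and the third is $O(s^2)$. Letting $s\downarrow0$, we see that $\theta^*$ maximizes $\int_\Omega\theta|\nabla\bar u^*|^2$ over $\Theta$. All three terms of (5.1) are therefore nonnegative, and
$$\delta(A):=\mathcal E_\infty(A)-e_0\ge\alpha\|\nabla(\bar u_A-\bar u^*)\|^2\quad\text{for all }(\theta,A)\in\mathcal K.\tag{5.2}$$
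In particular, the optimal state is unique. Part (i), applied to $\mathcal E_\infty$, gives $\eta(\varepsilon)\to0$.

**Step 2: expansion in $T$.** For time-independent $f$, formula (3.3) reads
$$T\mathcal E_T(A)=T\mathcal E_\infty(A)+(\bar u_A,u_0-\bar u_A)+R_T(A),\qquad R_T(A)=(\bar u_A,e^{-TL_A}(\bar u_A-u_0)).\tag{5.3}$$
By (5.2), $|(\bar u_A,u_0-\bar u_A)-e_1|\le C\sqrt{\delta(A)}$. Young's inequality then gives
$$\Big|\mathcal E_T(A)-e_0-\frac{e_1}T-\delta(A)\Big|\le\frac{\delta(A)}2+\frac C{T^2}\quad\text{on }\mathcal K.\tag{5.4}$$
Take $A=\kappa[\phi_+]$, add $\frac\varepsilon2\|\nabla\phi\|^2$ and minimize over $U_{\rm ad}$. This proves (1.6).

For $A=\kappa[(\phi_{\varepsilon,T})_+]$, estimates (5.4) and (1.6) give $\delta(A)\le4\eta(\varepsilon)+CT^{-2}$. Since $u(t)=\bar u_A+e^{-tL_A}(u_0-\bar u_A)$, estimate (1.7) follows from (5.2). For $N\ge2$, let $\varepsilon\to0$ in (1.6) and use (iii) to obtain the expansion of $c_T$.

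**Step 3: the rate in $\varepsilon$.** Let $\Omega$ be convex and $f\in L^2(\Omega)$. For $h>0$, let $\theta_h\in H^1(\Omega)$ solve $\theta_h-h^2\Delta\theta_h=\theta^*$ with the homogeneous Neumann condition. Then $\theta_h\in\Theta$, by the maximum principle and conservation of the integral. Testing with $\theta_h$ gives
$$h^2\|\nabla\theta_h\|^2=\int_\Omega\theta_h(\theta^*-\theta_h)\le\frac14\int_\Omega(\theta^*)^2\le\frac{\gamma|\Omega|}4 .$$
Let $u=\bar u_{\kappa[\theta_h]}$, and let $v\in H^1_0(\Omega)$ solve $v-h^2\Delta v=u$. Lemma A.1 gives $\int_\Omega\theta_h|\nabla u|^2\ge\int_\Omega\theta^*|\nabla v|^2$. Also,
$$\|\nabla u\|^2-\|\nabla v\|^2\ge2(\nabla v,\nabla(u-v))=2h^{-2}\|u-v\|^2 .$$
Consequently,
$$\begin{aligned}\mathcal E_\infty(\kappa[\theta_h])&=2(f,u)-\alpha\|\nabla u\|^2-(\beta-\alpha)\int_\Omega\theta_h|\nabla u|^2\\&\le\Big[2(f,v)-\int_\Omega\kappa[\theta^*]|\nabla v|^2\Big]+\Big[2(f,u-v)-\frac{2\alpha}{h^2}\|u-v\|^2\Big]\\&\le e_0+\frac{h^2\|f\|^2}{2\alpha}.\end{aligned}$$
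Hence $\eta(\varepsilon)\le h^2\|f\|^2/(2\alpha)+\varepsilon\gamma|\Omega|/(8h^2)$. Optimizing in $h$ proves (1.8). ∎

## 6. Proof of Theorem 1.2

In each example, (1.5) shows that $D_T\to\min_{\mathcal{RD}}\mathcal E_\infty-\min_{\mathcal K}\mathcal E_\infty$.

**Proof of (a).** Suppose that this limit is zero. Then all three terms of (5.1), with $u=\bar u^*$, vanish for some $(\theta,A)\in\mathcal{RD}$.

The third term gives $A(\bar u^*)'=x_0-x$ for some $x_0$, so $(\bar u^*)'\ne0$ a.e. The second then gives $A=\kappa[\theta]$. Since $G_s=\{\underline\kappa[s]\}$ in dimension one, $\theta$ is a characteristic function. By the first term, $\theta$ maximizes $\int_\Omega\theta|(\bar u^*)'|^2$ over $\Theta$. Hence there is $\mu\ge0$ with $|(\bar u^*)'|\ge\mu$ a.e. on $\{\theta=1\}$ and $|(\bar u^*)'|\le\mu$ a.e. on $\{\theta=0\}$. Equivalently,
$$|x-x_0|\ge\beta\mu\ \text{ a.e. on }\{\theta=1\},\qquad|x-x_0|\le\alpha\mu\ \text{ a.e. on }\{\theta=0\}.$$
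Both sets have positive measure, so $\mu>0$. By continuity, $\alpha\mu<|x-x_0|<\beta\mu$ on a nonempty open subset of the interval $\Omega$. This is a contradiction. ∎

**Proof of (b).** Let $r=|x|$ and $B=\{r<1/2\}$. Put
$$\theta^*=\tfrac12\mathbf 1_B,\qquad u_j=\min(r,1-r)\frac{x_j}r,\qquad g_j=L_{\kappa[\theta^*]}u_j\qquad(1\le j\le N).$$
The function $\sum_j|\nabla u_j|^2=1+(N-1)\min(1,(1-r)/r)^2$ equals $N$ in $B$ and is smaller for $r>1/2$. Summing (5.1) over $j$ therefore gives three nonnegative terms. Thus $(\theta^*,\kappa[\theta^*])$ minimizes $\mathcal F(A)=\sum_jq_A(0,g_j)$ on $\mathcal K$.

Let $(\theta,A)$ be any minimizer, so that the three terms vanish. The first gives $\theta=0$ outside $B$. In $B$ we have $u_j=x_j$, so the second gives $A=\kappa[\theta]$ there. The third gives $\partial_j\kappa[\theta]=0$ in $B$ for all $j$. By the volume constraint, $\theta=1/2$ in $B$. Since $\kappa[1/2]\notin G_{1/2}$, we conclude that $\min_{\mathcal{RD}}\mathcal F>\min_{\mathcal K}\mathcal F$.

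Now take $f(t)=\sqrt2\sum_j\cos(j\sigma t)g_j$ with $\sigma>0$. By (3.1),
$$|q_A(\omega,g)-q_A(0,g)|\le\Big(\frac\omega{\alpha\Lambda}\Big)^2q_A(0,g).$$
Hence $\mathcal E_\infty\to\mathcal F$ uniformly as $\sigma\to0$, and the strict inequality persists for small $\sigma$. ∎

**Proof of (c).** In polar coordinates $(r,\tau)$, set
$$\bar u^*=\int_r^1\min(2s,1)\,ds,\qquad\theta^*=(2r-1)_+\,\varrho(\tau),\qquad\varrho(\tau)=\frac12+\frac14\sum_{l\ge1}\frac{\cos(2^l\tau)}{l^2}.$$
Then $0<\theta^*<1$ in the annulus $\{1/2<r<1\}$, and the mean of $\theta^*$ is $5/24$. Put
$$A^*=\kappa[\theta^*],\qquad f=L_{A^*}\bar u^*,\qquad u_0=2\bar u^*-\sigma f,\qquad\sigma=\frac2{\alpha\Lambda}.$$
The flux $A^*\nabla\bar u^*$ points in the radial direction, is Lipschitz in $r$, and equals $-2\alpha x$ for $r<1/2$. Hence $f,u_0\in L^\infty(\Omega)$.

We have $|\nabla\bar u^*|=1$ in the annulus and $|\nabla\bar u^*|<1$ for $r<1/2$. So the three terms of (5.1) are nonnegative, and $\theta^*$ is an optimal stationary density with state $\bar u^*$.

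*Step 1: the lower bound for $\eta$.* Let $\theta$ be the positive part of a solution of $(\mathrm P_\infty)$, and let $v=\bar u_{\kappa[\theta]}-\bar u^*$. By (5.2),
$$\alpha\|\nabla v\|^2+\frac\varepsilon2\|\nabla\theta\|^2\le\eta(\varepsilon).$$
The two state equations give
$$(\beta-\alpha)\int_\Omega(\theta^*-\theta)\nabla\bar u^*\cdot\nabla\psi=\int_\Omega\kappa[\theta]\nabla v\cdot\nabla\psi\qquad\text{for }\psi\in H^1_0(\Omega).$$
Fix a nonzero $Z\in C_c^\infty(1/2,1)$ with $Z\ge0$, and take $\psi=Z(r)\cos(n\tau)$ with $n=2^l$. Then $\|\nabla\psi\|\le Cn$, and
$$\int_\Omega\theta^*\nabla\bar u^*\cdot\nabla\psi=\frac\pi{4l^2}\int_{1/2}^1(4r-1)Z\,dr,\qquad\Big|\int_\Omega\theta\,\nabla\bar u^*\cdot\nabla\psi\Big|\le\frac Cn\|\nabla\theta\|.$$
The last bound follows by integrating by parts in $\tau$. Therefore
$$l^{-2}\le C\sqrt{\eta(\varepsilon)}\,\big(n+n^{-1}\varepsilon^{-1/2}\big).$$
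Choosing $\varepsilon^{-1/4}\le n<2\varepsilon^{-1/4}$ gives the claimed bound.

*Step 2: the stationary two-material optimum.* Let $(\theta,B)$ minimize $\mathcal E_\infty$ on $\mathcal{RD}$. By Theorem 1.1(iii), the minimum is $e_0$, so all terms of (5.1) vanish. Thus $\theta=0$ for $r<1/2$, $B\nabla\bar u^*=\kappa[\theta]\nabla\bar u^*$, and $L_B\bar u^*=f$.

It follows that $\partial_r\big(r\min(2r,1)(\theta-\theta^*)\big)=0$ in distributions. Since $\theta=\theta^*$ for $r<1/2$, we get $\theta=\theta^*$ in $\Omega$. The radial eigenvalue of $B$ is $\kappa[\theta^*]$, and (1.1)–(1.2) force the angular one to be $\underline\kappa[\theta^*]$. Hence the minimizer is unique.

For every coefficient $A\in\mathcal M$, the first eigenvalue $\lambda_1(A)$ of $L_A$ is simple and has a positive eigenfunction [GT01, Theorem 8.38]. We claim that
$$\lambda_1(B)<\lambda_1(A^*)\le\beta\Lambda.\tag{6.1}$$
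Since $B\le A^*\le\beta$, only strictness needs proof. If equality held, the first eigenfunction $w$ of $L_{A^*}$ would satisfy $\int_\Omega(A^*-B)\nabla w\cdot\nabla w=0$. Then $w=W(r)$ in the annulus.

Testing the eigenvalue equation with $Z(r)\cos2\tau$ gives $\int_{1/2}^1r(2r-1)W'Z'\,dr=0$ for all $Z\in C_c^\infty(1/2,1)$. So $r(2r-1)W'$ is constant. The constant is zero, because $W'$ is square integrable near $1/2$. Thus $W\equiv W(1)=0$, contradicting $w>0$. This proves (6.1).

*Step 3: the lower bound for $D_T$.* With our choice of $u_0$, formula (5.3) becomes
$$T\mathcal E_T(A)=(T-\sigma)e_0+\|\bar u^*\|^2+\Big[(T-\sigma)\delta(A)-\|\bar u_A-\bar u^*\|^2\Big]+R_T(A).$$
By (5.2), the bracket is nonnegative on $\mathcal K$ once $(T-\sigma)\alpha\Lambda\ge1$. It vanishes at $A^*$. If $(\theta_T,A_T)$ minimizes $\mathcal E_T$ on $\mathcal{RD}$, we therefore have, for large $T$,
$$TD_T\ge R_T(A_T)-R_T(A^*)\ge R_T(A_T)-Ce^{-\lambda_1(A^*)T}.\tag{6.2}$$

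By (1.5) and Step 2, $A_T$ $H$-converges to $B$. The inverse operators then converge in norm on $L^2(\Omega)$. Hence the first two eigenvalues converge, and the normalized positive first eigenfunctions converge in $L^2(\Omega)$ to that of $L_B$, which we call $w_B$. Also $\bar u_{A_T}\to\bar u^*$ in $L^2(\Omega)$. Since $\lambda_2(B)>\lambda_1(B)$, expansion in eigenfunctions gives
$$e^{\lambda_1(A_T)T}R_T(A_T)\to(\bar u^*,w_B)(\sigma f-\bar u^*,w_B)=(\sigma\lambda_1(B)-1)(\bar u^*,w_B)^2>0 .$$
Here we used $f=L_B\bar u^*$, $\sigma\lambda_1(B)\ge2$ and $\bar u^*>0$. Thus $R_T(A_T)=e^{-(\lambda_1(B)+o(1))T}$. By (6.1) and (6.2), $D_T\ge e^{-\beta\Lambda T}$ for all large $T$. ∎

## Appendix A. A gradient estimate on convex domains

The following lemma uses Bernstein's method together with the sign of the boundary curvature, as in the $H^2$ theory of convex domains [G85, Chapter 3].

**Lemma A.1.** *Let $\Omega$ be bounded and convex, and let $h>0$, $u\in H^1_0(\Omega)$ and $\theta\in L^\infty(\Omega;[0,1])$. Let $v\in H^1_0(\Omega)$ solve $v-h^2\Delta v=u$. Let $\theta_h\in H^1(\Omega)$ solve $\theta_h-h^2\Delta\theta_h=\theta$ with the homogeneous Neumann condition. Then*
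$$\int_\Omega\theta|\nabla v|^2\le\int_\Omega\theta_h|\nabla u|^2 .$$

*Proof.* By density we may assume $u\in C_c^\infty(\Omega)$. Suppose first that $\partial\Omega$ is smooth, so that $v\in C^\infty(\overline\Omega)$. For $w=|\nabla v|^2$ we have
$$w-h^2\Delta w=|\nabla u|^2-|\nabla(u-v)|^2-2h^2|D^2v|^2\le|\nabla u|^2 .$$
On $\partial\Omega$ both $v$ and $\Delta v$ vanish. Hence $\partial^2_{\mathbf n\mathbf n}v=-H\partial_{\mathbf n}v$, where $\mathbf n$ is the outer normal and $H\ge0$ is the sum of the principal curvatures. It follows that $\partial_{\mathbf n}w=-2H(\partial_{\mathbf n}v)^2\le0$. Testing the equation for $\theta_h\ge0$ with $w$, we obtain
$$\int_\Omega\theta w=\int_\Omega\theta_h(w-h^2\Delta w)+h^2\int_{\partial\Omega}\theta_h\,\partial_{\mathbf n}w\le\int_\Omega\theta_h|\nabla u|^2 .$$

In general, choose smooth convex domains $\Omega_n\subset\Omega$ that eventually contain each compact subset of $\Omega$. Let $v_n$ and $\theta_{h,n}$ be the corresponding solutions on $\Omega_n$. Extend $v_n$, $\theta_{h,n}$ and $\nabla\theta_{h,n}$ by zero. The energy estimates bound $v_n$ in $H^1_0(\Omega)$, and the other two in $L^2(\Omega)$.

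Pass to the limit in the weak formulations, with test functions in $C_c^\infty(\Omega)$ and $H^1(\Omega)$ respectively. This identifies the weak limits as $v$, $\theta_h$ and $\nabla\theta_h$. The inequality then passes to the limit by lower semicontinuity of its left side. ∎
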